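\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[numbers,sort&compress,square]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bfseries Optimal thresholds for cooperation on dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
On a large static regular network of degree $k$, weak selection under death-birth updating favors cooperation when the benefit-to-cost ratio exceeds $k$. Exogenous changes of a network can lower its threshold. Here we ask by how much, allowing any Markovian switching among undirected, unweighted networks that need not be individually connected. If every network is $k$-regular, then $b/c>k/5$ remains necessary. If each network may lack a single edge, the infimum of the threshold is of order $k/\log k$ under any fixed bound on the switching rate, and it is exactly $k/(k-1)$ without such a bound. No dynamic network of maximum degree $k$ does better, at any selection intensity. Thus one missing edge and a suitable schedule turn a threshold that grows with the number of neighbors into one that decreases to one. The schedules pass a trait through a series of carriers, each helped by its kin, and they never depend on anyone's strategy.
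\end{abstract}

\section{Introduction}
Having many neighbors is usually bad for cooperation. Suppose that cooperators pay a cost $c$ to give each neighbor a benefit $b$. On a large regular network of degree $k$, weak selection under death-birth updating favors them when $b/c>k$ \cite{ohtsuki,taylor,chen}. The threshold of any static network can be computed from coalescence times \cite{allen}, and low thresholds are known for networks with very unequal degrees or edge weights \cite{allen,fotouhi,chowdhury}. When everyone has about the same number of neighbors, that number sets the price of cooperation.

Less is known when the network changes for reasons unrelated to behavior. Simulations indicate that random rewiring hurts cooperators \cite{kun}. Su, McAvoy, and Plotkin \cite{smp} derived the weak-selection condition for any Markov chain of networks. They also found networks with sparse and dense communities that oppose cooperation separately but favor it in alternation. Related studies treat growing networks \cite{sheng}, temporal scale-free networks \cite{li}, and the ordering of interactions on a fixed replacement network \cite{meng}. These works evaluate given dynamics and exhibit favorable ones. They leave open how much exogenous change can accomplish, and which features of the change are responsible. In particular, they do not say whether any form of the rule $b/c>k$ survives it.

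In this paper, we optimize the threshold over all networks and all transition patterns of a given degree, in the model of Ref.~\cite{smp}. Under weak selection there are three regimes. Switching among $k$-regular networks, however it is arranged, preserves the rule up to a factor of five. If each network may lack one edge, then switching at a bounded rate can gain a factor of order $\log k$, and no more. If fast switching is allowed as well, the optimal threshold is exactly $k/(k-1)$. The necessary conditions extend to networks with unequal degrees. The matching constructions are designed schedules that use many networks, disconnected ones among them, and widely separated time scales.

\section{Results}
\subsection{Model overview}
A population of $N\geqslant3$ individuals occupies one of finitely many undirected networks at each time step. Network $\beta$ has edge weights $w_{ij}^{[\beta]}$, degrees $w_i^{[\beta]}=\sum_jw_{ij}^{[\beta]}>0$, and no self-loops. Its random-walk matrix $P^{[\beta]}$ has entries $p_{ij}^{[\beta]}=w_{ij}^{[\beta]}/w_i^{[\beta]}$. Networks are unweighted unless we say otherwise. Their union must be connected, but each one need not be, and the same graph may appear under several labels.

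Let $x_i=1$ if $i$ is a cooperator ($C$) and $x_i=0$ if $i$ is a defector ($D$). The payoff and fecundity of $i$ are
\begin{equation}
u_i=\sum_jw_{ij}^{[\beta]}\left(bx_j-cx_i\right),\qquad F_i=e^{\delta u_i},
\end{equation}
where $b,c>0$ and $\delta\geqslant0$ is the selection intensity. In each step, a uniformly chosen individual $m$ copies a neighbor $j$ with probability proportional to $w_{mj}^{[\beta]}F_j$. The network then moves from $\beta$ to $\gamma$ with probability $q_{\beta\gamma}$, where $Q=(q_{\beta\gamma})$ is irreducible. The networks together with $Q$ form a \emph{dynamic network}.

The fixation probabilities $\rho_C$ and $\rho_D$ refer to one uniformly placed mutant, with the initial network drawn from the stationary distribution of $Q$. Both equal $1/N$ at $\delta=0$, and their derivatives there satisfy $\rho_D'(0)=-\rho_C'(0)$ \cite{smp}. \emph{Weak selection favors cooperation} if $\rho_C'(0)>0$.

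We say that a dynamic network has \emph{persistence} $t$ if
\begin{equation}
q_{\beta\beta}\geqslant\frac{tN}{1+tN}\qquad\text{for every }\beta .
\end{equation}
The current network is then kept for at least $tN$ further steps, or $t$ generations, on average. A dynamic network is \emph{$k$-regular} if all of its networks are. It is \emph{almost $k$-regular} if each of its networks is a $k$-regular graph with at most one edge deleted. In that case, at any moment, all but at most two individuals have exactly $k$ neighbors.

\subsection{Optimal thresholds for the evolution of cooperation}
The \emph{optimal ratio} of a class of dynamic networks is the infimum of the values $b/c$ at which weak selection favors cooperation on some member of the class. The population size and the number of networks are unrestricted. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $k\geqslant2$ and $t>0$.
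\begin{enumerate}
\item[(a)] The optimal ratio of $k$-regular dynamic networks lies between $k/5$ and $k$.
\item[(b)] The optimal ratio of almost $k$-regular dynamic networks with persistence $t$ lies between
\[
\frac{k}{3\log k+9(1+1/t)^2}\qquad\text{and}\qquad\Gamma_t\,\frac{k}{\log k},
\]
where $\Gamma_t$ depends only on $t$.
\item[(c)] The optimal ratio of almost $k$-regular dynamic networks is exactly $k/(k-1)$. If $b/c\leqslant k/(k-1)$, then every dynamic network with degrees at most $k$ has $\rho_C\leqslant1/N\leqslant\rho_D$ for all $\delta\geqslant0$.
\end{enumerate}
\end{theorem}

For example, with $100$ neighbors each, no schedule favors cooperation under weak selection unless the benefit is more than $20$ times the cost. If two individuals at a time may have $99$ neighbors, a benefit of $1.02$ times the cost is enough for some schedule.

\subsection{Dynamic networks that obey a degree rule}
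The lower bounds in parts (a) and (b) are cases of a more general result. It assumes no symmetry of the networks and places no restriction on their number or order.

\begin{theorem}\label{thm:necessary}
Consider a dynamic network with edge weights in $[0,1]$ and degrees in $[d,k]$, where $d\geqslant1$. If weak selection favors cooperation, then
\begin{equation}\label{eq:necessary}
\frac bc>\frac{k}{H+k-d},
\end{equation}
where one may take
\begin{enumerate}
\item[(i)] $H=5$, if each individual has the same degree in all of the networks;
\item[(ii)] $H=3\log d+8(1+1/t)^2$, if the dynamic network has persistence $t$.
\end{enumerate}
If the payoffs $u_i$ are replaced by the averaged payoffs $u_i/w_i^{[\beta]}$, the necessary condition is $b/c>d/H$, whatever the maximum degree. Finally, suppose that the networks are unweighted and $k$-regular, and that the second-largest eigenvalue of every $P^{[\beta]}$, counted with multiplicity, is at most $\lambda\in[0,1]$. Then it is also necessary that
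\begin{equation}\label{eq:expander}
\frac bc>\frac{k-3}{1+4\lambda+k/N}.
\end{equation}
\end{theorem}

For fixed $k\geqslant3$, a large random $k$-regular graph has $\lambda\leqslant2/\sqrt k$ with high probability \cite{friedman}. By Equation~\ref{eq:expander}, no pattern of switching among large graphs with this property lowers the threshold below $k-O(\sqrt k)$. To leading order in $k$, it is optimal never to switch. This gives a rigorous counterpart to the simulation finding that random rewiring does not help cooperators \cite{kun}, and it covers schedules chosen with full knowledge of the graphs.

\subsection{Dynamic networks that escape the degree rule}
The constructions behind parts (b) and (c) work on an interval of selection intensities that does not shrink as the population grows.

\begin{theorem}\label{thm:sufficient}
Let $k\geqslant2$, and suppose that one of the following holds:
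\begin{enumerate}
\item[(i)] $b/c>k/(k-1)$, and $t>0$ is sufficiently small in terms of $k$, $b$, and $c$;
\item[(ii)] $t>0$ is arbitrary, $k\geqslant k_t$, and $b/c\geqslant\Gamma_tk/\log k$, where $k_t$ and $\Gamma_t$ are suitable constants depending only on $t$.
\end{enumerate}
Then there are $\delta_0,\kappa>0$ and an integer $N_0$, depending on $k$, $b$, $c$, and $t$, with the following property. For every sufficiently large multiple $N$ of $N_0$, some almost $k$-regular dynamic network with $N$ nodes and persistence $t$ favors cooperation under weak selection and satisfies
\begin{equation}\label{eq:finite}
\rho_C>\max\left\{\frac1N,\kappa\delta\right\},\qquad\rho_D<\frac{e^{-\kappa\delta N}}N\qquad(0<\delta\leqslant\delta_0).
\end{equation}
\end{theorem}

At a fixed intensity in this interval, a single cooperator therefore fixes with probability bounded away from zero, while a single defector fixes with exponentially small probability. Since $t$ does not depend on $N$, every network lasts for many update steps on average in a large population.

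\subsection{How one missing edge facilitates cooperation}
Consider a cooperator with $k-1$ cooperating neighbors. Suppose that it competes to be copied by its last neighbor, which lies in a group of defectors. Its payoff exceeds that of its rivals by
\[
\Delta=(k-1)b-kc .
\]
A defector in the opposite situation falls short of its rivals by the same amount. Thus $b/c>k/(k-1)$ suffices to favor cooperation in a single act of transmission. The difficulty comes afterwards, because the new cooperator is alone among defectors and must establish itself at a disadvantage.

A changing network can collect the advantage many times and pay for establishment once. Immediately after the contest, it moves the individual that may have been converted into the donor's position, where that individual faces a fresh group. It does this $M$ times, without knowing whether any conversion took place. We call such a schedule a \emph{relay}. A trait rarely passes through the whole relay, but the odds in favor of cooperation are multiplied at every stage. Compounding a bias over successive steps is the principle of kinetic proofreading \cite{hopfield} and of layered amplifiers of selection \cite{lieberman}.

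A relay has a side effect. Edges carry traits in both directions, so the groups that take part are contaminated far more often than a trait gets through. This contamination must be erased, and the missing edge erases it. When two equal groups are joined until they agree, the one holding the two nodes of lower degree is slightly less likely to prevail under neutral drift. Along a chain of groups, this bias lets a protected core overwrite a distant fringe, with exponentially little flow in return. Relays run in the fringes and touch a core only at their last step. In a regular dynamic network, all individuals have the same reproductive value at all times, so no one can serve as an expendable fringe.

When switching is slow, borrowed helpers would simply convert the carrier, and the carrier must instead produce its own. One that survives for $s$ generations has about $s$ relatives among its neighbors. Survival has probability $e^{-s}$, whereas regaining the trait from a descendant has probability at most $1/k$. A delay therefore selects for long-lived carriers until $s$ is of order $\log k$. This accounts for the logarithm in Theorem~\ref{thm:main}(b).

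\subsection{Connected networks and pairwise comparison}
If weak ties are allowed, each network can be made connected and compared with its own static process. This gives an extreme form of the Parrondo effect found in Ref.~\cite{smp}.

\begin{corollary}\label{cor:connected}
Let $k\geqslant2$ and $b/c>k/(k-1)$. Weak selection favors cooperation on some dynamic network made of connected weighted networks, each of which requires a benefit-to-cost ratio above $k/6$ when static.
\end{corollary}

Under \emph{pairwise comparison}, the chosen individual $m$ picks a uniformly random neighbor $j$ and copies it with probability $F_j/(F_j+F_m)$. With this rule, weak selection never favors cooperation on a static vertex-transitive graph \cite{allennowak}.

\begin{corollary}\label{cor:pc}
Under pairwise comparison, for $k\geqslant3$, the optimal ratio of almost $k$-regular dynamic networks is exactly $k/(k-2)$.
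\end{corollary}

\section{Discussion}
Exogenous change can alter who an individual's neighbors are, and it can alter how many there are. Our results separate these two effects. Among regular networks, rewiring gains at most a constant factor under weak selection. Adding the smallest possible fluctuation in degree removes the penalty for having many neighbors, provided that switching can be fast. Random walks show a similar contrast: on changing graphs they can become exponentially slow when degrees vary \cite{avin}, but they behave much as on static graphs when the stationary distribution is preserved \cite{sauerwald}.

The closest static counterparts of our cores are the protected sites of Chowdhury \cite{chowdhury}. There, widely separated edge weights bring the threshold arbitrarily close to one under birth-death updating. Here, all edges have the same weight and degrees differ by at most one. By Theorem~\ref{thm:necessary}, any static network with degrees $k-1$ and $k$ requires $b/c>k/6$, so the improvement comes from timing.

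The constructions establish what is possible, and we do not claim that natural populations approach them. We have not optimized their size, their fixation times, or the constants $\delta_0$ and $\kappa$. The necessary conditions have the broader reach, since they apply to any schedule with fixed degrees or a bounded switching rate. We do not know whether the factor five in Theorem~\ref{thm:main}(a) can be replaced by $1+o(1)$ without a spectral assumption. It is also open whether $k/(k-1)$ can be approached by connected unweighted networks with degrees $k-1$ and $k$.

\section{Methods}
\subsection{Analysis of weak selection}
We first recall the perturbation argument of Refs.~\cite{mcavoy,smp}, in the form that we need. From any state with a cooperator, the all-$C$ configuration can be reached by updating only defectors, because every edge of the connected union eventually appears. Hence the time to fixation or loss has geometric tails.

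Under neutral drift, the probability that cooperation fixes from state $(x,\beta)$ is $\pi^{[\beta]}\cdot x$, where $\pi^{[\beta]}$ is the probability vector of reproductive values. Write $\epsilon=1/N$, and define the row vectors $\alpha^{[\beta]}=\sum_\gamma q_{\beta\gamma}\pi^{[\gamma]}$ and $r^{[\beta]}=\alpha^{[\beta]}P^{[\beta]}$. From now on we omit the label of the current network. Conditioning on the first step gives
\begin{equation}\label{eq:rv}
\pi=(1-\epsilon)\alpha+\epsilon r .
\end{equation}
For vectors $f$ and $g$, multiplied entrywise, and for a process $Z_s$, let
\[
\Cov_m(f,g)=(P(fg))_m-(Pf)_m(Pg)_m,\quad\Phi(f,g)=\sum_m\alpha_m\Cov_m(f,g),\quad\langle Z\rangle=\epsilon\sum_{s\geqslant0}\E Z_s .
\]
The form $\Phi$ is symmetric and positive semidefinite.

If $m$ is updated, it adopts $C$ with probability $(Px)_m+\delta\Cov_m(x,u)+O(\delta^2)$. By Equation~\ref{eq:rv}, the expected change of $\pi\cdot x$ in one step is $\epsilon\delta\Phi(x,u)+O(\delta^2)$, and it is zero after absorption. Summing over time gives
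\begin{equation}\label{eq:derivative}
\rho_C'(0)=\langle\Phi(x,u)\rangle,
\end{equation}
where $x$ follows neutral drift from one uniformly placed cooperator. Set
\[
\cB=\langle\Phi(x,Px)\rangle,\qquad\cC=\langle\Phi(x,x)\rangle .
\]
The following estimate is proved in Sections~\ref{si:response}--\ref{si:persistent}.

\begin{proposition}\label{prop:relatedness}
In cases (i) and (ii) of Theorem~\ref{thm:necessary}, $\cB\leqslant H\cC/d$. In the regular case with eigenvalue bound $\lambda$ and $k>3$, also $(k-3)\cB\leqslant(1+4\lambda+k/N)\cC$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
For averaged payoffs, Equation~\ref{eq:derivative} reads $\rho_C'(0)=b\cB-c\cC$. For accumulated payoffs on regular networks, it reads $\rho_C'(0)=k(b\cB-c\cC)$. This gives the last two assertions, Equation~\ref{eq:expander} being trivial for $k\leqslant3$. In general,
\[
\Cov_m(x,u)=\sum_{j,j',l}p_{mj}p_{mj'}p_{jl}\,w_j\,(x_j-x_{j'})(bx_l-cx_j),
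\]
and for binary $x$,
\begin{equation}\label{eq:pointwise}
(x_j-x_{j'})(bx_l-cx_j)\leqslant(b-c)\,x_j(1-x_{j'}).
\end{equation}
Thus $b>c$ is necessary. Write $w_j=d+(w_j-d)$ and apply Equation~\ref{eq:pointwise} to the second part. We obtain
\[
\rho_C'(0)\leqslant d(b\cB-c\cC)+(k-d)(b-c)\cC\leqslant\big(b(H+k-d)-ck\big)\cC .\qedhere
\]
\end{proof}

\subsection{Specific constructions}
We describe the constructions in continuous time, with every individual updating at rate one. To \emph{show a network for time $t$} means to use it for an independent exponential time with mean $t$. Observing a continuous-time chain of networks at the update times gives a transition matrix $Q$ with the same stationary distribution, and the fixation probabilities are unchanged. If every network is shown for time at least $t$, then $Q$ has persistence $t$.

A \emph{clique} always has $k+1$ nodes. To form a \emph{ring} from two or more cliques, delete an edge $v_iv_i'$ from the $i$th clique and add the edges $v_i'v_{i+1}$ cyclically. A ring is $k$-regular and connected, and it stays connected if one added edge is removed. To \emph{bridge} nodes $j$ and $j'$ in different cliques, form a ring of these two cliques in which $jj'$ is one added edge, and remove the other added edge. Then $jj'$ is the only edge between the two cliques, and $j$, $j'$, and all of their neighbors have degree $k$.

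A \emph{relay} is a finite sequence of networks, each $k$-regular with at most one edge deleted and each shown for a prescribed time. Its nodes are divided into a \emph{source}, a \emph{buffer}, and a \emph{core}. The core has $k+1$ nodes, and the sizes of the other two sets are multiples of $k+1$. For a type $A\in\{C,D\}$, write $\bar A$ for the other type. Start with type $A$ throughout the source and $\bar A$ elsewhere, run the relay, and then isolate the core as a clique. The \emph{yield} $Y_A(\delta)$, which we require to be positive, is the probability that $A$ takes over the core. For a pair of positive functions $Y_C,Y_D$, define the \emph{bias}
\[
\sigma(Y)=\frac{d}{d\delta}\bigg|_{\delta=0}\log\frac{Y_C}{Y_D}.
\]

\begin{proposition}\label{prop:assembly}
Given $k$, $b$, and $c$, there is a constant $\sigma_0$ with the following property. If some relay has $\sigma(Y)>\sigma_0$ and shows each of its networks for time at least $t$, then the conclusion of Theorem~\ref{thm:sufficient} holds.
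\end{proposition}

\begin{proposition}\label{prop:fast}
If $b/c>k/(k-1)$, then there are relays of arbitrarily large bias.
\end{proposition}

\begin{proposition}\label{prop:slow}
For each $t>0$ there are constants $k_t$ and $\Gamma_t$ such that, if $k\geqslant k_t$ and $b/c\geqslant\Gamma_tk/\log k$, then there are relays of arbitrarily large bias that show every network for time $t$.
\end{proposition}

These propositions are proved in Sections~\ref{si:assembly}--\ref{si:slow}. Together they give Theorem~\ref{thm:sufficient}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds in (a) and (b) follow from Theorem~\ref{thm:necessary}, with $d=k$ and $d=k-1$. A static connected $k$-regular graph with $N>2k$ has threshold $(N-2)/(N/k-2)$ \cite{chen,allen}, which tends to $k$. This gives the upper bound in (a). After enlarging $\Gamma_t$, it also gives the upper bound in (b) for $k<k_t$. The other upper bounds follow from Theorem~\ref{thm:sufficient}.

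Now let $b/c\leqslant k/(k-1)$, let all degrees be at most $k$, and suppose that $m$ is updated. A cooperating neighbor of $m$ with degree $w$ has payoff at most $bx_m+(w-1)b-wc\leqslant bx_m$. A defecting neighbor has payoff at least $bx_m$. Hence $m$ adopts $C$ with probability at most $(Px)_m$, and $\pi\cdot x$ is a supermartingale for every $\delta\geqslant0$. It follows that $\rho_C\leqslant1/N\leqslant\rho_D$. (A similar local comparison gives the barrier $b>c$ in Ref.~\cite{chowdhury}.)
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:connected}]
Take a dynamic network from Theorem~\ref{thm:sufficient}(i) and give every absent edge the same small positive weight. The inequality $\rho_C'(0)>0$ persists by continuity. All degrees lie in $[d,d+1]$ for some $d\geqslant k-1$. Theorem~\ref{thm:necessary}(i), applied to each static network, gives the necessary condition $b/c>(d+1)/6$.
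\end{proof}

Corollary~\ref{cor:pc} is proved in Section~\ref{si:fast}.

\clearpage
\begin{center}\Large\textbf{Supplementary Information}\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{SI.\arabic{section}}
\renewcommand{\theequation}{SI.\arabic{equation}}

\section{Neutral drift as a sum of responses}\label{si:response}
In this section and the next two, $\delta=0$ and $p_{ij}\leqslant1/d$. Equation~\ref{eq:pointwise} with $b=c=1$ shows that $\cB\leqslant\cC$. In proving $\cB\leqslant H\cC/d$, we may therefore assume $H<d$.

Let $\beta_s$ be the network at step $s$, with random-walk matrix $P_s$, and let $I_s$ be the updated node. For a vector $f$, let $M_sf$ be obtained by replacing entry $I_s$ with $(P_sf)_{I_s}$. The \emph{response} to a node $i$ in network $\gamma$ is the process
\[
\beta_0=\gamma,\qquad f_0=e_i,\qquad f_{s+1}=M_sf_s,
\]
where $e_i$ is the $i$th unit vector. This is a version of the smoothing process \cite{liggett}. The vector $f_s$ is the conditional mean of neutral drift started from $e_i$, given the networks and the updated nodes. Thus $\E[\max f_s-\min f_s]$ decays geometrically, and all of the series below converge absolutely. Put $\cB_*=\langle\Phi(f,Pf)\rangle$ and $\cC_*=\langle\Phi(f,f)\rangle$.

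\begin{lemma}\label{lem:decomposition}
The pair $(\cB,\cC)$ is a linear combination, with nonnegative coefficients, of the pairs $(\cB_*,\cC_*)$ over all choices of $(i,\gamma)$.
\end{lemma}
\begin{proof}
Neutral drift satisfies $x_{s+1}=M_sx_s+\xi_se_{I_s}$, where $\xi_s$ is the copied type minus its conditional mean. Hence
\[
x_s=M_{s-1}\cdots M_0x_0+\sum_{\tau<s}\xi_\tau M_{s-1}\cdots M_{\tau+1}e_{I_\tau}.
\]
Given $x_0$ and the whole sequence $(\beta_s,I_s)$, the $\xi_\tau$ are martingale differences. The cross terms therefore vanish in the expectation of any quadratic form in $x_s$ whose coefficients depend only on $\beta_s$. Since $x_0$ is a unit vector, the Markov property at time $\tau+1$ gives the claim. The coefficient of $(i,\gamma)$ is
\[
\Prob(x_0=e_i,\ \beta_0=\gamma)+\sum_\tau\E\left[\xi_\tau^2;\ I_\tau=i,\ \beta_{\tau+1}=\gamma\right],
\]
which is finite because $\xi_\tau=0$ after absorption.
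\end{proof}

It thus suffices to prove Proposition~\ref{prop:relatedness} for one response. Fix $(i,\gamma)$, and write $\pi_*=\pi_i^{[\gamma]}$ and $a=1-\epsilon$. Let $\chi_s$ be the indicator that $i$ has not been updated before step $s$. It is independent of the networks and has mean $a^s$. Split the response as
\[
f_s=\chi_se_i+g_s .
\]
Then $g_0=0$, and $g_{s+1}\geqslant0$ is obtained from $g_s$ by replacing entry $I_s$ with $(P_sf_s)_{I_s}$. Define
\[
\cE=\langle\Phi(g,g)\rangle,\qquad\cX=\langle\chi\,r_i(Pg)_i\rangle,\qquad\cS=\Big\langle\chi\sum_m\alpha_mp_{mi}\big(p_{mi}+2(Pg)_m\big)\Big\rangle .
\]
Let $h_s=\E[\chi_sg_s\mid\beta_0,\beta_1,\dots]$. In $\cX$ and $\cS$, we may replace $\chi g$ by $h$. Let $\cF_s$ denote the history $\beta_0,\dots,\beta_s,I_0,\dots,I_{s-1}$.

\begin{lemma}\label{lem:identities}
We have $\langle\chi r_i\rangle=\pi_*$ and
\begin{equation}\label{eq:energy}
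\cC_*=\pi_*-\cS+\cE,\qquad0\leqslant\cE\leqslant\cS .
\end{equation}
Moreover, with $U_s=(1-2\epsilon)\mathrm{Id}+\epsilon P_s$, we have entrywise
\begin{equation}\label{eq:h}
h_s\leqslant\sum_{\tau<s}h_{s,\tau},\qquad\text{where}\quad0\leqslant h_{s,\tau}:=\epsilon a^\tau U_{s-1}\cdots U_{\tau+1}P_\tau e_i\leqslant\frac{\epsilon a^{s-1}}d .
\end{equation}
\end{lemma}
\begin{proof}
By Equation~\ref{eq:rv}, the expected change of $\chi\pi_i$ in one step is $-\epsilon\chi r_i$. Summing over time gives the first identity.

For $v=f$ or $v=g$, the expected value of $\pi\cdot v^2$ at the next step, given $\cF_s$, is
\[
(1-\epsilon)\,\alpha\cdot v^2+\epsilon\,\alpha\cdot(Pf)^2=\pi\cdot v^2-\epsilon\,\alpha\cdot\big(P(v^2)-(Pf)^2\big).
\]
Also $(Pf)_m^2=(Pg)_m^2+\chi p_{mi}(p_{mi}+2(Pg)_m)$. Summing over time, $\E[\pi\cdot f^2]$ tends to $\pi_*-\cC_*$ and $\E[\pi\cdot g^2]$ tends to $\cS-\cE$. These limits are nonnegative, and they are equal because $\chi_s\to0$. This proves Equation~\ref{eq:energy}.

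For $j\neq i$, distinguish the cases $I_s=i$, $I_s=j$, and $I_s\notin\{i,j\}$. They show that entry $j$ of $h_{s+1}$ equals entry $j$ of $U_sh_s+\epsilon a^sP_se_i$. Entry $i$ of $h_{s+1}$ is zero. Iterating gives Equation~\ref{eq:h}, since $U_s$ is nonnegative with row sums $a$ and the entries of $P_\tau e_i$ are at most $1/d$.
\end{proof}

\section{Networks with fixed degrees}\label{si:fixed}
Suppose that each individual has the same degree in every network. Then $\sum_jw_jx_j$ is a neutral martingale, so $\pi=\alpha=r$ is proportional to the degrees and does not depend on the network. Each $P$ is self-adjoint for the inner product $(f,g)_\pi=\sum_j\pi_jf_jg_j$, and $\Phi(f,g)=(f,(\mathrm{Id}-P^2)g)_\pi$.

Let $\lambda\in[0,1]$ bound the second-largest eigenvalues; $\lambda=1$ is always allowed. Every eigenvalue $z$ satisfies $z-z^3\leqslant\lambda(1-z^2)$. Expand $f=\chi e_i+g$, and use $p_{ii}=0$ together with the nonnegativity of the entries of $P^3$ and $g$. This gives
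\[
\Phi(f,Pf)=\big(f,(P-P^3)f\big)_\pi\leqslant2\chi\pi_i(Pg)_i+\lambda\Phi(g,g).
\]
By Equation~\ref{eq:h}, $\epsilon\sum_s\|h_s\|_\infty\leqslant\epsilon^2\sum_ssa^{s-1}/d=1/d$. Therefore
\begin{equation}\label{eq:fixed}
\cB_*\leqslant2\cX+\lambda\cE,\qquad\cX\leqslant\pi_*/d,\qquad\cS\leqslant3\pi_*/d .
\end{equation}
Take $\lambda=1$ and $d>5$. Equation~\ref{eq:energy} gives $\cC_*\leqslant\pi_*$ and
\[
\cC_*-\cB_*\geqslant\pi_*-\cS-2\cX\geqslant(1-5/d)\pi_*\geqslant(1-5/d)\cC_* .
\]
This proves case (i) of Proposition~\ref{prop:relatedness}.

Now let the networks be unweighted and $k$-regular. The vector $P_se_i$ is the constant $1/N$ plus a vector of sum zero and squared Euclidean norm $1/k-1/N$. The symmetric matrix $U_s$ multiplies constants by $a$. Since $N\geqslant3$, its eigenvalues on vectors of sum zero lie in $[0,1-(2-\lambda)\epsilon]$. Hence
\[
(P_sh_{s,\tau})_i\leqslant\epsilon a^\tau\left[\frac{a^{s-\tau-1}}N+\big(1-(2-\lambda)\epsilon\big)^{s-\tau-1}\left(\frac1k-\frac1N\right)\right].
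\]
Sum over $\tau<s$ and use $2/(2-\lambda)\leqslant1+\lambda$ to obtain
\[
\frac{2\cX}{\pi_*}\leqslant\frac2N+\frac2{2-\lambda}\left(\frac1k-\frac1N\right)\leqslant\frac{1+\lambda}k+\frac1N .
\]
Equations~\ref{eq:energy} and~\ref{eq:fixed} now give $\cB_*\leqslant(1+4\lambda+k/N)\pi_*/k$ and $\cC_*\geqslant(k-3)\pi_*/k$. This proves the last assertion of Proposition~\ref{prop:relatedness}.

\section{Networks with a bounded switching rate}\label{si:persistent}
Suppose that the persistence is $t$, and put $\Lambda=1+1/t$ and $q=tN/(1+tN)$. Since $8\Lambda^2\leqslant H<d<N$, we have $q\geqslant1/2$. The inequality $\alpha\geqslant q\pi$ and Equation~\ref{eq:rv} give
\begin{equation}\label{eq:comparison}
\alpha\geqslant\pi/2,\qquad r\leqslant\Lambda\alpha .
\end{equation}
These bounds take the place of reversibility.

\begin{lemma}\label{lem:benefit}
$\cB_*\leqslant\cX+\Lambda\cE$.
\end{lemma}
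\begin{proof}
Because $f\geqslant0$ and $p_{ii}=0$, we have $\Phi(\chi e_i,Pf)\leqslant\chi r_i(Pf)_i=\chi r_i(Pg)_i$. It remains to bound $\langle\Phi(g,Pf)\rangle$.

Write $\Phi_s$ for the form at step $s$. The network is unchanged with probability at least $q$, independently of $I_s$. Also $\E[g_{s+1}\mid\cF_s]=g_s+\epsilon(P_sf_s-g_s)$. Since the quadratic forms are nonnegative and convex,
\begin{align*}
\E[\Phi_{s+1}(g_{s+1},g_{s+1})\mid\cF_s]&\geqslant q\,\E[\Phi_s(g_{s+1},g_{s+1})\mid\cF_s]\\
&\geqslant q\big[(1-2\epsilon)\Phi_s(g_s,g_s)+2\epsilon\Phi_s(g_s,P_sf_s)\big].
\end{align*}
Take expectations and sum over $s$. As $1/q-1=\epsilon/t$, we get $\langle\Phi(g,Pf)\rangle\leqslant(1+1/(2t))\cE$.
\end{proof}

\begin{lemma}\label{lem:age}
$\cS\leqslant3\Lambda\pi_*/d$ and $\cX\leqslant(3\log d+1+\Lambda^2)\pi_*/d$.
\end{lemma}
\begin{proof}
For $s>\tau$, let $m_{s,\tau}=\E[\pi^{[\beta_s]}\cdot h_{s,\tau}]$. Since $\alpha U=\pi-\epsilon\alpha$,
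\[
m_{s+1,\tau}=m_{s,\tau}-\epsilon\,\E[\alpha^{[\beta_s]}\cdot h_{s,\tau}]\leqslant(1-\epsilon/2)\,m_{s,\tau}.
\]
Also $m_{\tau+1,\tau}=\epsilon a^\tau\E r_i^{[\beta_\tau]}$, and the sum of these terms over $\tau$ is $\langle\chi r_i\rangle=\pi_*$. Telescoping in $s$ shows that, for every integer $\ell\geqslant0$,
\begin{equation}\label{eq:old}
\epsilon\sum_{s-\tau>\ell}\E[\alpha^{[\beta_s]}\cdot h_{s,\tau}]\leqslant(1-\epsilon/2)^\ell\pi_* .
\end{equation}
The case $\ell=0$ gives $\langle\alpha\cdot h\rangle\leqslant\pi_*$. Hence
\[
\cS\leqslant\frac{\langle\chi r_i\rangle+2\langle r\cdot h\rangle}d\leqslant\frac{(1+2\Lambda)\pi_*}d .
\]

For $\cX$, take $\ell=\lceil2N\log d\rceil$ and split the sum in Equation~\ref{eq:h}. By the entrywise bound there, the terms with $s-\tau\leqslant\ell$ contribute at most
\[
\frac{\ell\epsilon}{ad}\langle\chi r_i\rangle=\frac{\ell\,\pi_*}{(N-1)d}\leqslant\frac{(3\log d+1)\pi_*}d .
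\]
For any vector $v\geqslant0$, Equation~\ref{eq:comparison} gives $r_i(Pv)_i\leqslant\Lambda\,\alpha\cdot Pv\leqslant\Lambda^2\alpha\cdot v$. By Equation~\ref{eq:old}, the remaining terms contribute at most $\Lambda^2\pi_*/d$.
\end{proof}

Together with Equation~\ref{eq:energy}, these two lemmas give
\[
\cB_*\leqslant(3\log d+5\Lambda^2)\frac{\pi_*}d\leqslant(H-3\Lambda)\frac{\pi_*}d,\qquad\cC_*\geqslant(d-3\Lambda)\frac{\pi_*}d .
\]
Since $3\Lambda<H<d$, we have $(H-3\Lambda)/(d-3\Lambda)\leqslant H/d$. This completes the proof of Proposition~\ref{prop:relatedness}.

\section{From a relay to a dynamic network}\label{si:assembly}
We will separate time scales, and we need derivatives in $\delta$ to pass to the limit.

\begin{lemma}\label{lem:smooth}
Consider a sequence of Markov chains on a fixed finite state space. Suppose that their transition rates have the form $a_{yz}\varphi_{yz}(\delta)$, where the $\varphi_{yz}$ are fixed positive smooth functions on $[0,\delta_0]$. The constants $a_{yz}\geqslant0$ and the initial distribution may vary along the sequence, but they do not depend on $\delta$. Let $\rho(\delta)>0$ be the probability of first entering a set of states, reachable from every state, through a given subset. If constant multiples of the functions $\rho$ converge pointwise to a positive function, then their logarithmic derivatives converge uniformly to that of the limit.
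\end{lemma}
\begin{proof}
The forest formula \cite[Ch.~6, \S3]{freidlin} expresses an entrance probability as a quotient of two sums, over spanning forests, of products of transition rates. Hence $\rho$ is a quotient of two sums $\sum_Fa_F\varphi_F(\delta)$, where $a_F\geqslant0$ and the $\varphi_F$ belong to a fixed finite family of positive smooth functions. The second derivative of the logarithm of such a sum is the mean of $(\log\varphi_F)''$ plus the variance of $(\log\varphi_F)'$, under weights proportional to $a_F\varphi_F$. So $(\log\rho)''$ is bounded uniformly along the sequence. On an interval, pointwise convergence with bounded second derivatives implies uniform convergence of first derivatives.
\end{proof}

The lemma applies to our process whenever the list of networks is fixed and only the switching rates vary.

\begin{proof}[Proof of Proposition~\ref{prop:assembly}]
\emph{Construction.} Add idle cliques to the relay so that its source and buffer have the same size, at least $2(k+1)$. A \emph{tower} consists of disjoint \emph{modules} $V_0,\dots,V_R$, where $R\geqslant2$. The \emph{fringe} $V_R$ has the size of the source, and each other module has $k+1$ nodes. We call $V_0$ the core. The population consists of $n\geqslant2$ identical towers of $N_0$ nodes each.

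In the \emph{resting network}, each fringe is a ring and each other module is a clique. There are two kinds of event. During either kind, the modules not involved keep their resting edges.
\begin{itemize}
\item In \emph{contact $i$} of a tower, where $1\leqslant i\leqslant R$, the set $V_{i-1}\cup V_i$ carries a ring with one added edge removed. Its nodes are labeled so that both nodes of degree $k-1$ lie in $V_i$, in the same way for all $i<R$. This network is shown for time $T$.
\item In a \emph{relay} from one tower to another, the fringe of the first tower is the source. The fringe and core of the second are the buffer and core.
\end{itemize}
The schedule alternates between the resting network, shown for time $T^2$, and an independently chosen event. Each contact with $i\geqslant2$ has relative probability $1$, each contact with $i=1$ has relative probability $\mu$, and each ordered pair of towers has a relay with relative probability $\mu^2$. This dynamic network is almost $k$-regular, and for large $T$ it has persistence $t$.

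\emph{Separation of time scales.} Fix $R$ and $n$, and first let $T\to\infty$. With probability tending to one, the mutant appears during a rest, a given rest makes every module monomorphic, and a given contact makes its two modules agree. The chain observed at the ends of rests thus converges to a finite absorbing chain on the types of the modules, and the fixation probabilities converge with it. Next let $\mu\to0$. In this limit, the modules $V_1,\dots,V_R$ of each tower agree before any contact $1$ occurs, and every tower is monomorphic before any relay occurs. Between relays, different towers settle independently.

In the limiting process, let $\omega_A(\delta)$ be the probability that the initial mutant of type $A$ takes over its tower before the first relay. For two towers of opposite types, let $\phi_A(\delta)$ be the probability that both settle on $A$ after a relay, summed over the two directions of the relay. These functions are positive, smooth, and independent of $n$, and $\phi_C(0)=\phi_D(0)$. The number of cooperating towers changes by at most one at each relay, and it moves up and down with odds $\phi_C:\phi_D$. The limiting fixation probabilities are therefore
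\begin{equation}\label{eq:limit}
\rho_A^\infty=\frac{\omega_A}{\sum_{m=0}^{n-1}(\phi_{\bar A}/\phi_A)^m}.
\end{equation}
Since $\rho_A(0)=1/N$, this also shows that $\omega_A(0)=1/N_0$.

\emph{Erasing the fringe.} Suppose that $V_{i-1}$ has type $A$ and $V_i$ has type $\bar A$. Let $\zeta_A(\delta)$ be the odds that $V_i$ wins their contact if $i<R$, and let $\zeta_A^*(\delta)$ be these odds if $i=R$. Neither depends on $R$, and $\zeta_A$ does not depend on the relay. On a static graph, neutral fixation probabilities are proportional to degrees, so
\[
\zeta_A(0)=1-\frac2{k(k+1)}<1 .
\]
Put $\psi_A=\zeta_A^{R-1}\zeta_A^*$ and $\Sigma_A=1+\zeta_A+\dots+\zeta_A^{R-1}+\psi_A$. Consider a tower in which $V_1,\dots,V_{R-1}$ have type $\bar A$. A single boundary between types performs a nearest-neighbor walk along the tower. By the gambler's-ruin formula, the probability that the tower settles on $A$ is as follows:
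\[
\begin{array}{c|cc}
&\text{fringe }\bar A&\text{fringe }A\\\hline
\text{core }\bar A&0&\psi_{\bar A}/\Sigma_{\bar A}\\
\text{core }A&1/\Sigma_A&p+(1-p)/\Sigma_A
\end{array}
\qquad\text{where }p=\frac{\psi_{\bar A}}{\Sigma_{\bar A}-1}.
\]
In the last entry, $p$ is the probability that the fringe converts all of $V_1,\dots,V_{R-1}$, which is decided before the core takes part.

As $R\to\infty$, the first row tends to $0$ and the second to $1-\zeta_A$. The convergence holds together with first derivatives, uniformly near $\delta=0$. A relay leaves the intermediate modules of both towers, and the core of the source tower, untouched. The distribution of its outcome does not depend on $R$. Consequently
\[
\phi_A\longrightarrow Y_A\,(1-\zeta_A),
\]
again with first derivatives. Set $\sigma_0=1-\sigma(1-\zeta)$. If $\sigma(Y)>\sigma_0$, we can fix $R$ so that $\sigma(\phi)>1$.

\emph{Conclusion.} There are now $\delta_0\in(0,1]$ and $\Gamma>0$, independent of $n$, such that $\phi_C/\phi_D\geqslant e^\delta$ and $|\log(N_0\omega_A)|\leqslant\Gamma\delta$ on $[0,\delta_0]$. For each $n$, apply Lemma~\ref{lem:smooth} to the limit that led to Equation~\ref{eq:limit}. It lets us choose $\mu$ and $T$ so that $|\log(\rho_A/\rho_A^\infty)|\leqslant\delta$ on this interval, for both types. With $N=nN_0$, we obtain
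\[
N\rho_C\geqslant\frac{n\,e^{-(\Gamma+1)\delta}}{\sum_{m<n}e^{-m\delta}},\qquad N\rho_D\leqslant\frac{n\,e^{(\Gamma+1)\delta}}{\sum_{m<n}e^{m\delta}}\leqslant e^{(\Gamma+1)\delta-(n-1)\delta/2}.
\]
The first bound gives $\rho_C\geqslant e^{-\Gamma-1}(1-e^{-\delta})/N_0$. Moreover, the function $\log(n/\sum_{m<n}e^{-m\delta})$ is concave in $\delta$ and vanishes at $0$, and its value at $\delta_0$ tends to infinity with $n$. For large $n$ it is at least $(\Gamma+2)\delta$ on $[0,\delta_0]$, so that $N\rho_C\geqslant e^\delta$. This proves $\rho_C'(0)>0$ and, for sufficiently small $\kappa$, Equation~\ref{eq:finite}.
\end{proof}

\section{A fast relay}\label{si:fast}
\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Take cliques $K_0,\dots,K_M$ with marked nodes $j_m\in K_m$. The source is $K_0$, the core is $K_M$, and the others form the buffer. Call the $k$ nodes of $K_0\setminus\{j_0\}$ the helpers. In stage $m=1,\dots,M$, the node $j_{m-1}$ belongs to the helpers' clique and is bridged to $j_m$, and all other cliques are isolated. Before the next stage, $j_m$ and $j_{m-1}$ trade places. For a small $\eta>0$, stage $m$ is shown for time $t_m=\eta^{2^{m-1}}$. Writing $a_m=t_1\cdots t_m$, we have
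\[
t_m^2=\eta\,a_m .
\]

Fix $M$ and $\delta$, and count only updates of the relay's nodes. Stage $m$ contains at least one update with probability $O(t_m)$, and at least two with probability $O(t_m^2)$. It contains exactly one, at $j_m$, with probability $t_m(1+O(\eta))$.

Let the source have type $A$. Let $G_m$ be the event that each stage $l\leqslant m$ contains exactly one update, in which $j_l$ copies $j_{l-1}$. On $G_{m-1}$, stage $m$ begins with type $A$ throughout the helpers' clique and $\bar A$ throughout $K_m$. If $A=C$, then $j_{m-1}$ has payoff $\Delta=(k-1)b-kc$, and the other $k-1$ neighbors of $j_m$ have payoff $0$. If $A=D$, these payoffs are $b$ and $k(b-c)=b+\Delta$. Therefore $\Prob(G_m)=a_m\theta_A^m(1+O(\eta))$, where
\[
\theta_C=\frac{e^{\delta\Delta}}{e^{\delta\Delta}+k-1},\qquad\theta_D=\frac{e^{-\delta\Delta}}{e^{-\delta\Delta}+k-1}.
\]

Let $E_m$ be the event that $K_m$ contains type $A$ at the end of stage $m$, and let $E_0$ and $G_0$ be certain. On $E_m\setminus G_m$, either stage $m$ has at least two updates, or it has exactly one and $E_{m-1}\setminus G_{m-1}$ holds. Hence, by induction,
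\[
\Prob(E_m\setminus G_m)\leqslant O(t_m^2)+O(t_m)\,\Prob(E_{m-1}\setminus G_{m-1})=O(\eta a_m).
\]
On $G_M$ the core holds exactly one individual of type $A$, and outside $E_M$ it holds none. Thus $Y_A/a_M\to\theta_A^M\vartheta_A$ as $\eta\to0$, where $\vartheta_A$ is the fixation probability of one mutant in a clique. By Lemma~\ref{lem:smooth},
\[
\sigma(Y)\longrightarrow2M\,\frac{k-1}k\,\Delta+\sigma(\vartheta).
\]
Since $\Delta>0$, the bias can be made arbitrarily large by choosing first $M$ and then $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pc}]
Suppose that $b/c\leqslant k/(k-2)$. If a cooperator of degree $w\leqslant k$ is adjacent to a defector, its payoff is at most $(w-1)b-wc\leqslant b$, and the defector's is at least $b$. Every change from $D$ to $C$ is then at most as likely as under neutral drift, and every reverse change is at least as likely. The neutral fixation probability, which is linear in $x$ with nonnegative coefficients, is therefore a supermartingale. So $\rho_C\leqslant1/N$.

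For the converse, note that the proof of Proposition~\ref{prop:assembly} uses only three properties of the update rule. Its rates depend only on the current connected component. Its nonzero rates are positive and smooth in $\delta$. At $\delta=0$, each individual copies a uniformly chosen neighbor at a common constant rate. All three hold for pairwise comparison. The proof of Proposition~\ref{prop:fast} also carries over, now with
\[
\theta_C=\frac1{k(1+e^{-\delta\Delta'})},\qquad\theta_D=\frac1{k(1+e^{\delta\Delta'})},\qquad\Delta'=(k-2)b-kc .
\]
Here $\sigma(\theta)=\Delta'$, which is positive when $b/c>k/(k-2)$.
\end{proof}

\section{A slow relay}\label{si:slow}
\begin{proof}[Proof of Proposition~\ref{prop:slow}]
In this proof, $k$ is large and all implied constants depend only on $t$. Put
\[
\ell=\left\lfloor\frac{\log k}{2\log(1+t)}\right\rfloor,\qquad\varrho=(1+t)^{-\ell}\geqslant k^{-1/2}.
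\]

\emph{Construction.} The relay has $M$ rounds. Each round uses a carrier $j$ and two cliques $K$ and $K'$ that have been isolated until then. The carrier first trades places with a member of $K$, and we keep the name $K$ for the resulting clique. In the \emph{waiting period}, the network of isolated cliques is shown $\ell$ times in succession, each for time $t$. Then $j$ is bridged to a node $j'\in K'$ for time $t$, after which $j'$ becomes the carrier. The first carrier comes from the source, the last clique $K'$ is the core, and the other cliques $K$ and $K'$ form the buffer.

Let the source have type $A$. If one carrier has type $\bar A$ at the start of its round, then so do all later carriers and the core. If it has type $A$, let $\theta_A(\delta)$ be the probability that the next carrier does too. The yield is $\theta_A^{M-1}$ times the yield of a single round. Since $\theta_C(0)=\theta_D(0)>0$, it suffices to prove that $\theta_C'(0)>\theta_D'(0)$.

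\emph{The effect of selection in one round.} All expectations below are taken under neutral drift. Let $y$ be the indicator vector of type $A$ on $K\cup K'$, so that initially $y=e_j$. Let $z$ and $z'$ be the numbers of individuals of type $A$ in $K$ and $K'$. Let $\alpha_m$ now denote the probability, given the current stage, that the occupant of $j'$ at the end of the round descends from the present occupant of $m$. Then $\alpha\cdot y$ is a neutral martingale that ends at $y_{j'}$. As in Equation~\ref{eq:derivative},
\[
\theta_A'(0)=\E\int\sum_m\alpha_m\Cov_m(y,u)\,ds,
\]
where the integral runs over the round. Let $v_l=\sum_{l'}w_{ll'}(by_{l'}-cy_l)$, and let $w$ be the vector of degrees. The payoff vector is $v$ if $A=C$ and $(b-c)w-v$ if $A=D$. The difference of these two vectors is
\[
2v-(b-c)w=2b(z-z')\mathbf1_K+\text{a constant vector}+O(b+ck),
\]
with the error bounded entrywise. The error changes $\Cov_m$ by $O(b+ck)(Py)_m$.

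The covariance $\Cov_m(y,\mathbf1_K)$ vanishes unless the bridge is present and $m\in\{j,j'\}$. It then equals $(y_j-(Py)_{j'})/k$ for $m=j'$, and $((Py)_j-y_{j'})/k$ for $m=j$. Since $|z-z'|\leqslant k+1$, we obtain
\begin{equation}\label{eq:round}
\theta_C'(0)-\theta_D'(0)=\frac{2b}k\,\E\int_{\text{bridge}}(z-z')(\alpha_{j'}y_j-\alpha_jy_{j'})\,ds+O\big((b+ck)J\big),
\end{equation}
where $J=\E\int\alpha\cdot Py\,ds$, integrated over the whole round.

\emph{Error terms.} Let $\nu$ be the number of steps that an ancestral lineage takes while the bridge is present. It is geometric on $\{0,1,\dots\}$ with mean $t$. By lack of memory, $\alpha$ is row $j'$ of $G=\E P^\nu=(\mathrm{Id}+t(\mathrm{Id}-P))^{-1}$ throughout the bridging stage. A walk from $j'$ enters $K$ within $\nu$ steps with probability at most $\nu/k$. Hence
\[
\sum_{m\in K}\alpha_m\leqslant\frac tk\quad\text{throughout the round},\qquad\alpha_{j'}\geqslant\frac1{1+t}\quad\text{during the bridging stage}.
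\]

In the waiting period, $\E z=1$ and $z'=0$, so $\E(Py)_m\leqslant1/k$ on $K$ and $Py=0$ on $K'$. This period contributes at most $\ell t^2/k^2=O(\varrho/k)$ to $J$.

Let $\bar y$ be the mean of $y$ at the end of the waiting period. A lineage stays in place throughout that period with probability $\varrho$. If it moves, it ends at $j$ with probability at most $1/k$. Thus $\bar y\leqslant\varrho+1/k\leqslant2\varrho$ on $K$, and $\bar y=0$ on $K'$. The contribution of the bridging stage to $J$ is
\[
(tGPG\bar y)_{j'}=\E\big[\nu\,(P^\nu\bar y)_{j'}\big]\leqslant\frac{2\varrho\,\E\nu^2}k .
\]
Therefore $J=O(\varrho/k)$.

Neutral drift averages the means, so $\E y_m\leqslant2\varrho$ for every $m$ throughout the bridging stage. It follows that $\E\int_{\text{bridge}}|z-z'|\,\alpha_jy_{j'}\,ds=O(\varrho)$. The sum $\sum_{m\in K'}w_my_m$ has drift $y_j-y_{j'}$, so $\E z'\leqslant2\varrho s/(k-1)$ at time $s$ into this stage. Hence also $\E\int_{\text{bridge}}z'\alpha_{j'}y_j\,ds=O(\varrho)$.

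\emph{Main term.} Let $W$ be the length of the waiting period, a sum of $\ell$ independent exponential variables of mean $t$. Given $W$, the carrier is never updated in this period with probability $e^{-W}$. In that case, the lineage of any other member of $K$ jumps to $j$ at rate $1/k$. At the start of the bridging stage, therefore,
\[
\E[(z-1)y_j]\geqslant k\,\E\left[e^{-W}\left(1-e^{-W/k}\right)\right]=k\varrho\left[1-\left(1+\frac t{k(1+t)}\right)^{-\ell}\right]\geqslant\frac{\varrho\,\ell\,t}{2(1+t)},
\]
where the last step holds for large $k$ because $\ell/k\to0$. Two given nodes both escape updating for a further time $s$ with probability $e^{-2s}$, and the bridge lasts that long with probability $e^{-s/t}$. Thus
\[
\E\int_{\text{bridge}}z\,y_j\,ds\geqslant\frac1{2+1/t}\cdot\frac{\varrho\,\ell\,t}{2(1+t)}.
\]

Inserting these estimates into Equation~\ref{eq:round} gives constants $\kappa_1,\kappa_2>0$, depending only on $t$, such that
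\[
\theta_C'(0)-\theta_D'(0)\geqslant\frac\varrho k\Big(\kappa_1b\log k-\kappa_2(b+ck)\Big).
\]
The right-hand side is positive once $\log k\geqslant2\kappa_2/\kappa_1$ and $b/c\geqslant3\kappa_2k/(\kappa_1\log k)$.
\end{proof}

\end{document}
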